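# Price Tags versus Optimal Auctions: Tight Revenue Guarantees for XoS Buyers with Regular, Pairwise Independent Item Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $m$ goods and $M$ units in total posts one price per good and never changes it. Buyers with independent private valuations then shop one at a time, in an order chosen by an adversary who cannot see future valuations. We compare the seller's revenue with that of the *optimal Bayesian incentive compatible mechanism*. If valuations are XoS, and each buyer's values for single goods are regular and pairwise independent, then static prices lose only a factor $O(\log M)$, and this is tight. Values for larger bundles may be correlated arbitrarily. The prices can be computed in polynomial time from samples, given standard oracles. This provides the Bayesian extension asked for by Anshelevich and Sekar, whose $O(\log^2 M)$ guarantee requires known valuations.

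More generally, for XoS buyers we obtain a factor $O(\log M+\log C+\ell)$. Here $C$ bounds the pairwise dependence of single-good values, and $\ell$ counts populations of regular or identically distributed buyers. Each term is necessary. If all buyers have the same single-good distributions, regular or not, the factor is $O(\log m+\log C)$ for any supply. Both bounds extend to subadditive buyers, as existence results, with an additional doubly logarithmic factor.

## 1 Introduction

Most sellers use price tags. A tag shows the same price to every customer, there is no admission fee, and customers take what they like while supplies last. A revenue-optimal mechanism for several goods may instead collect bids, sell lotteries, and treat each buyer differently. We ask how much revenue a seller gives up by using price tags when she knows only the distributions of the buyers' combinatorial valuations.

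**What Is Known about Item Pricing.** For welfare, static prices obtain half of the expected optimum from XoS buyers [16]. For revenue, guarantees come from three separate lines of work.

- With private values, anonymous prices are understood for one good [1, 18] and for additive buyers [3].
- For XoS buyers over independent items, constant factors are known for mechanisms with personalized prices and rationing, or with personalized entry fees [10].
- For XoS buyers and plain static prices, Anshelevich and Sekar [2] obtain a factor $O(\log^2 M)$, provided that the seller knows every valuation.

The last of these papers names the Bayesian setting as its main open direction.

**The Choice of Benchmark.** With known valuations, revenue can be compared with optimal welfare. With private valuations this fails even for one buyer and one good, since a heavy tail creates welfare that no mechanism can extract. Two remedies are proposed in [2]: use a weaker benchmark, or assume monotone hazard rates. We carry out both. Our main benchmark is the optimal revenue itself.

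### 1.1 Summary of Contributions

Buyers are independent throughout. By *item values* we mean a buyer's values for single goods. All our other distributional assumptions concern only these numbers.

> **Centerpiece Result** (Theorems 4.1 and 4.6). For XoS buyers with regular, pairwise independent item values, one vector of static anonymous prices earns an $\Omega(1/\log M)$ fraction of the optimal Bayesian revenue in every arrival order. It can be computed in polynomial time from samples, using value, demand and XoS oracles.

| Setting | Previous results | Our results |
|---|---|---|
| One good, $M$ copies, regular values | $\Theta(\log M)$ [18] | recovered |
| Additive, unit supply, independent regular values | $O(\log m)$ [1, 3] | recovered |
| XoS, known valuations | $O(\log^2 M)$ [2] | $\Theta(\log M)$ |
| XoS, regular and pairwise independent item values | – | $\Theta(\log M)$ |
| XoS, i.i.d. buyers, pairwise independent item values | – | $\Theta(\log m)$ for any supply |
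| XoS, monotone hazard rates, any dependence among goods | – | $O(\log M)$, with $O(1)$ for welfare |

*Table 1: Revenue approximation factors of static anonymous item prices. A dash means that we know of no earlier polylogarithmic bound for general markets.*

*Scope of the result.* The usual model of valuations over independent items [10, 21] derives every bundle value from independent signals about its items. We need no such structure. Even pairwise independence is needed only roughly. If joint tail probabilities exceed the products of their marginals by a factor of at most $C$, the approximation factor grows by an additive $O(\log C)$. Polynomially large dependence therefore costs only a constant factor. Without regularity, we pay an additive constant for each population of identically distributed buyers. Proposition 4.7 shows that both losses are unavoidable.

*Techniques.* The proof has two parts. The first is a Bayesian reduction from welfare to revenue. It lowers prices geometrically, while withholding goods whose early sale would disrupt later buyers. Its loss is logarithmic in the range of the item values. The second part shows that, beyond a polynomial range, any mechanism earns essentially single-good revenue, which high static prices also collect. Since the first part pays only the logarithm of the range, the second can afford crude estimates. This is why weak assumptions suffice.

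### 1.2 Related Work

Balcan, Blum and Mansour [4] gave a $2^{O(\sqrt{\log m\log\log m})}$ approximation for unknown subadditive valuations, given an estimate of the optimum. Chakraborty, Huang and Khanna [11] obtained $O(\log^2 m)$ with changing prices. For many identical known buyers, they obtained $O(\log^3 m)$ with static prices by freezing one phase of a descending-price process. That idea and the charging argument of [2] are the closest precedents for Section 3. Extracting differences in utility by scaling prices appears in [4, 13].

Our starting prices are those of Feldman, Gravin and Lucier [16] for XoS buyers. For subadditive buyers we adapt those of Dütting, Kesselheim and Lucier [15]. Their $O(\log\log m)$ welfare bound was recently improved to $O(\log\log\log m)$ [8], which we do not use. With monotone hazard rates, static prices are known to be nearly optimal in certain markets with far more buyers than goods [5].

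Our upper bound on optimal revenue draws on the core–tail decomposition [3, 19], the approximate marginal mechanism lemma [21], and the separate treatment of a buyer's favorite good [7, 10]. Cai and Zhao's constant factor [10] is better than ours, but no item pricing can match it.

Under arbitrary correlation, optimal revenue is inapproximable by simple mechanisms [6, 17]. Positive results are known for one buyer whose values form a Markov random field [9, 20]. For many subadditive buyers with arbitrary correlation among goods, Chawla et al. [12] approximate the more restricted buy-many benchmark within $O(\log^2 m)$. Their prices depend on the buyer and on the remaining inventory.

## 2 Model and Preliminaries

There are $N$ buyers, indexed by $j$, and a set $\mathcal I$ of $m$ goods, indexed by $i$. Good $i$ has $k_i\ge1$ copies. A buyer wants at most one copy of each good, so we assume $k_i\le N$. Let $M=\sum_i k_i$. Logarithms are to base two.

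Buyer $j$ draws a valuation $v_j:2^{\mathcal I}\to\mathbb R_{\ge0}$ independently of the others. Valuations are monotone and subadditive, with $v_j(\emptyset)=0$. A valuation is *XoS* if it is a maximum of nonnegative additive clauses. A clause *supports* a bundle if it attains the maximum there. A value oracle evaluates a bundle, a demand oracle returns a utility-maximizing bundle at given prices, and an XoS oracle returns a supporting clause.

Write
$$V_{ij}=v_j(\{i\}),\qquad q_{ij}(s)=\Pr[V_{ij}>s],\qquad Q_i(s)=\sum_j q_{ij}(s).$$
A nonnegative random variable $V$ is *regular* if its revenue curve $a\mapsto a\cdot\sup\{s:\Pr[V\ge s]\ge a\}$ is concave on $(0,1]$. It has a *monotone hazard rate* if $s\mapsto\Pr[V\ge s]$ is log-concave on $[0,\infty)$. Constants have both properties.

**Definition 2.1.** For $C\ge1$, the market is *$C$-dependent* if
$$\Pr[V_{ij}>s,\ V_{i'j}>s']\le C\,q_{ij}(s)\,q_{i'j}(s')$$
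for all buyers $j$, goods $i\ne i'$, and $s,s'\ge0$. A *population* is a set of buyers such that, for each good, their values for it are all regular or all identically distributed. We let $\ell$ be the smallest number of populations that partition the buyers.

Pairwise independent item values give $C=1$. Regular buyers and i.i.d. buyers both give $\ell=1$, and always $\ell\le N$.

### 2.1 Pricing Mechanisms and the Benchmark

The seller posts $p\in[0,\infty]^m$, where an infinite price *withholds* the good. Buyers arrive one at a time. Each buys a utility-maximizing bundle of goods that are not sold out.

An adversary chooses the next buyer and breaks ties. It knows the prices and the valuations of buyers who have arrived, but not the remaining valuations. Let $\mathrm{Rev}(p)$ and $\mathrm{SW}(p)$ be the infima of expected revenue and expected welfare over all such adversaries. Define
$$\rho=\sup_p\mathrm{Rev}(p).$$

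The benchmark $\mathrm{OPT}$ is the supremum of expected revenue over all randomized mechanisms that respect supply, are Bayesian incentive compatible, and are interim individually rational. For known valuations it equals the optimal welfare.

The following elementary facts are proved in Appendix A.

**Lemma 2.2.**

(a) Buyer $j$ never buys good $i$ at a price above $V_{ij}$. Removing a good priced at $V_{ij}$ or more does not change her maximum utility.

(b) If $Y$ is a sum of independent Bernoulli variables and $k$ is a positive integer, then $\mathbb E\min\{Y,k\}\ge(1-1/e)\min\{\mathbb EY,k\}$.

(c) For $s>0$ we have $s\min\{Q_i(s),k_i\}\le2\rho$. If also $s\ge2\rho/k_i$, then $Q_i(s)\le2\rho/s$.

(d) If $V_{ij}$ is regular, $b\ge0$ and $q_{ij}(b)\le1/2$, then $s\,q_{ij}(s)\le2b\,q_{ij}(b)$ for all $s\ge b$.

If $\rho=0$, then (c) shows that all valuations vanish almost surely. In proving upper bounds in terms of $\rho$, we may therefore assume $0<\rho<\infty$.

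### 2.2 A Sufficient Condition for Revenue and Welfare

Fix a *cap* $B_i>0$ for each good. Call buyer $j$ *moderate* if $V_{ij}\le B_i$ for all $i$, and *extreme* otherwise. Let $\tilde v_j$ equal $v_j$ if $j$ is moderate and zero otherwise. Let $W$ be the expected optimal welfare of $(\tilde v_j)_j$. By subadditivity, $W\le\sum_i k_iB_i$.

For a finite price vector $p$, write $p(X)=\sum_{i\in X}p_i$. Write $p[Z]=\sum_{i\in Z}k_ip_i$ for the cost of buying out the goods in $Z$. Define
$$U(p,S)=\sum_j\mathbb E\max_{X\subseteq\mathcal I\setminus S}\big(\tilde v_j(X)-p(X)\big),\qquad
\Gamma(p,S)=\min_{Z\subseteq\mathcal I}\big(U(p,S\cup Z)+p[Z]\big).$$
Thus $U(p,S)$ is the utility of moderate buyers when $S$ is withheld and supply is ignored. Let $p^S$ denote $p$ with the goods in $S$ withheld.

**Claim 2.3.** For all $p$ and $S$,
$$\mathrm{Rev}(p^S)\ge\tfrac12\big(\Gamma(p,S)-U(2p,S)\big),\qquad \mathrm{SW}(p^S)\ge\Gamma(p,S).$$

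*Proof.* Fix an adversary. Let $r$ be the expected revenue from all buyers, and $u$ the expected total utility of moderate buyers. Let $Z$ be the set of goods sold out at the end, and $Z_j\subseteq Z$ the set sold out when $j$ arrives.

Conditional on the history before her arrival, $v_j$ has its original distribution. Her contribution to $u$ is therefore $\mathbb E\,U_j(p,S\cup Z_j)$, where $U_j$ is the $j$th summand of $U$. The function $U_j(p,\cdot)$ is deterministic and nonincreasing, so $u\ge\mathbb E\,U(p,S\cup Z)$. Since $r\ge\mathbb E\,p[Z]$,
$$u+r\ge\Gamma(p,S).$$
Extreme buyers have nonnegative utility, so the welfare bound follows.

Now charge each moderate buyer a second time for her purchase. Her remaining utility is at most her maximum utility at prices $2p$ with $S$ withheld. Hence $u-r\le U(2p,S)$. Subtracting this from the displayed inequality gives the revenue bound. ∎

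The claim concerns the actual market. Extreme buyers are left out of $U$, but they shop and deplete supply like everyone else.

## 3 Withholding Goods and Bicriteria Approximations

### 3.1 A Bayesian Reduction from Welfare to Revenue

This subsection needs neither regularity nor any bound on the dependence among goods.

**Theorem 3.1.** Fix caps with $W>0$, and let $\Lambda=4\sum_ik_iB_i/W\ge4$. For XoS buyers there is a price vector $p$ with
$$\mathrm{Rev}(p)\ge\frac{W}{48\lceil\log\Lambda\rceil}\qquad\text{and}\qquad\mathrm{SW}(p)\ge\frac W{24}.$$
For subadditive buyers there is a price vector with revenue $\Omega\big(W/(\log\Lambda\cdot\log\log\Lambda)\big)$.

We would like to sum Claim 2.3 over geometrically spaced prices. The sum does not telescope directly, because $\Gamma(p,S)$ may be much smaller than $U(p,S)$. When that happens, however, some cheap set of goods accounts for the difference. We withhold that set at all lower prices.

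Call $(\gamma,Z)$ a *cut* for $(p,S)$ if
$$\gamma\le\Gamma(p,S),\qquad U(p,S\cup Z)\le\gamma,\qquad p[Z]\le\gamma. \tag{1}$$
A cut always exists: take $\gamma=\Gamma(p,S)$ and a minimizing set $Z$.

> **Core Algorithm**
>
> **Input:** positive prices $p^{(0)}$ and an integer $L\ge1$ with $2^Lp_i^{(0)}\ge B_i$ for all $i$.
>
> 1. Set $p^{(t)}=2^tp^{(0)}$, $S_L=\emptyset$ and $\gamma_L=0$.
> 2. For $t=L-1,\dots,0$, find a cut $(\gamma_t,Z_t)$ for $(p^{(t)},S_{t+1})$ and set $S_t=S_{t+1}\cup Z_t$.
> 3. Let $t^*<L$ maximize $\gamma_t$, and write $\gamma^*=\gamma_{t^*}$.
> 4. Return $(p^{(t)},S_{t+1})$ for the smallest $t\ge t^*$ with $\gamma_t-\gamma_{t+1}\ge\gamma^*/(2L)$.

**Lemma 3.2.** We have $\gamma^*\ge\Gamma(p^{(0)},\emptyset)/3$. The algorithm returns a pair $(p,S)$ with
$$\Gamma(p,S)-U(2p,S)\ge\frac{\gamma^*}{2L},\qquad\Gamma(p,S)\ge\frac{\gamma^*}2.$$

*Proof.* Goods withheld at high prices are cheap at the starting prices. Indeed, (1) gives $p^{(0)}[Z_t]\le2^{-t}\gamma_t$. Therefore
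$$\Gamma(p^{(0)},\emptyset)\le U(p^{(0)},S_0)+p^{(0)}[S_0]\le\gamma_0+\sum_t2^{-t}\gamma_t\le3\gamma^*.$$

The differences $\gamma_t-\gamma_{t+1}$ for $t^*\le t<L$ sum to $\gamma^*$, so Step 4 finds an index $t$. The differences that it skips sum to at most $\gamma^*/2$. Hence $\Gamma(p,S)\ge\gamma_t\ge\gamma^*/2$.

It remains to check that $U(2p,S)=U(p^{(t+1)},S_{t+1})\le\gamma_{t+1}$. For $t+1<L$ this is part of (1). For $t+1=L$ every price is at least its cap, so the utility is zero. ∎

We next need good starting prices. Take any rule that feasibly allocates bundles $X_j$ to the XoS valuations $\tilde v_j$, with expected welfare $W'$. Let $a_j$ support $X_j$ and, following [16], put
$$w_i=\frac1{k_i}\,\mathbb E\sum_{j:\,i\in X_j}a_j(i).$$

**Lemma 3.3.** For every vector $\varepsilon\ge0$, the prices $p=w/2+\varepsilon$ satisfy $\Gamma(p,\emptyset)\ge W'/2-\varepsilon[\mathcal I]$.

*Proof.* Buyer $j$ can choose $X_j\setminus Z$, whose value is at least $a_j(X_j\setminus Z)$. At most $k_i$ of these bundles contain $i$. Thus
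$$U(p,Z)+p[Z]\ge\sum_{i\notin Z}k_i(w_i-p_i)+\sum_{i\in Z}k_ip_i\ge\sum_ik_i(w_i/2-\varepsilon_i).$$
Finally, $\sum_ik_iw_i=W'$. ∎

The subadditive counterpart is proved in Appendix B.

**Lemma 3.4.** Let $D=\lceil\log\log\Lambda\rceil$. For subadditive buyers there are prices with $p_i\ge B_i/(2D\Lambda)$ for all $i$ and $\Gamma(p,\emptyset)\ge W/(8D)$.

*Proof of Theorem 3.1.* By Claim 2.3 and Lemma 3.2, the core algorithm gives revenue at least $\Gamma(p^{(0)},\emptyset)/(12L)$ and welfare at least $\Gamma(p^{(0)},\emptyset)/6$.

For XoS buyers, apply Lemma 3.3 with an optimal allocation rule and $\varepsilon_i=B_i/\Lambda$. Then $\Gamma(p^{(0)},\emptyset)\ge W/4$, and $L=\lceil\log\Lambda\rceil$ is admissible. For subadditive buyers, use Lemma 3.4 and $L=\lceil\log(2D\Lambda)\rceil$. ∎

### 3.2 Implications of the Reduction

**Corollary 3.5.** Suppose that $\sum_ik_iB_i\le H\rho$ with $H\ge1$. Then $W\le48\lceil\log4H\rceil\rho$ for XoS buyers, and $W=O(\log4H\cdot\log\log4H)\,\rho$ for subadditive buyers.

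*Proof.* If $W>\rho$, then $\Lambda\le4H$ and Theorem 3.1 applies. ∎

With light tails, extreme buyers carry little welfare. This yields the following bicriteria guarantee, proved in Appendix B.

**Theorem 3.6.** Suppose that buyers are XoS and every $V_{ij}$ has a monotone hazard rate. The dependence among goods is arbitrary. Let $W^*$ be the expected optimal welfare. Then one price vector $p$ satisfies both
$$\mathrm{Rev}(p)\ge\frac{W^*}{96\lceil\log(160mM)\rceil}\qquad\text{and}\qquad\mathrm{SW}(p)\ge\frac{W^*}{48}.$$

## 4 Revenue Maximization against the Optimal Auction

#### Challenges and Techniques

Regular values can have infinite expectation. Extreme buyers may then hold almost all of the welfare, however large the caps are. We must use incentive constraints to bound their payments.

We show that an extreme buyer's payment is controlled by a single-good term for her favorite good, plus twice her value for the other goods that she receives. The latter is large only if two of her item values are large. This is why a condition on pairs is enough.

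### 4.1 The Approximation Guarantee

**Theorem 4.1.** Consider a $C$-dependent market with $\ell$ populations, and let $\lambda=\log(4MC)$. For XoS buyers,
$$\mathrm{OPT}\le\big(48\lceil\log(64Cm^5M)\rceil+8\ell+3\big)\rho=O(\lambda+\ell)\,\rho.$$
For subadditive buyers, $\mathrm{OPT}=O(\lambda\log\lambda+\ell)\,\rho$.

The proof has three steps.

1. We bound the revenue of any mechanism by moderate welfare, single-good tail revenue, and the value of extreme buyers' other goods.
2. We show that high static prices collect the tail revenue.
3. We choose polynomially large caps that make the last term negligible.

#### General Claims

The next three statements hold for arbitrary caps. Define
$$r_{ij}=\sup_{s\ge B_i}s\,q_{ij}(s),\qquad R=\sum_{i,j}r_{ij}.$$
Fix a Bayesian incentive compatible, interim individually rational mechanism. Let $X_j$ be the bundle that it gives buyer $j$. Let $\pi_j(v)$ be her expected payment when her valuation is $v$.

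**Lemma 4.2.** For each $i$ and $j$ there is a nonnegative function $g_{ij}$ such that, for every type $v$,
$$\pi_j(v)\le2\,\mathbb E\big[v(X_j\setminus\{i\})\mid v_j=v\big]+g_{ij}(v(\{i\})).$$
Moreover, $\mathbb E\big[g_{ij}(V_{ij})\mathbf 1\{V_{ij}>B_i\}\big]\le2r_{ij}$.

*Proof.* Let $x(v)$ be the probability that type $v$ receives $i$, and let $u(v)$ be her expected utility. For $s\ge0$ put
$$\psi(s)=\max\Big\{0,\ \sup_{v'}\big(s\,x(v')-\pi_j(v')\big)\Big\}.$$
This is finite, because incentive compatibility gives $-\pi_j(v')\le u(v_0)$ for any fixed type $v_0$. It is also convex, nondecreasing and 1-Lipschitz. Its right derivative is therefore the distribution function of a random variable $\sigma\in[0,\infty]$, and
$$\psi(s)=\psi(0)+\mathbb E(s-\sigma)^+.$$
Define $g_{ij}(s)=\mathbb E[\sigma\mathbf 1\{\sigma<2s\}]$. We have $\psi(0)\ge0$ and $(2s-\sigma)^+-2(s-\sigma)^+\le\sigma\mathbf 1\{\sigma<2s\}$. Hence
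$$\psi(2s)-2\psi(s)\le g_{ij}(s). \tag{2}$$

Fix $v$, and put $s=v(\{i\})$ and $b=\mathbb E[v(X_j\setminus\{i\})\mid v_j=v]$. Every bundle containing $i$ is worth at least $s$. Incentive compatibility and individual rationality thus give $\psi(s)\le u(v)$. Subadditivity gives $u(v)\le s\,x(v)+b-\pi_j(v)$. Consequently
$$2\psi(s)\le\big(2s\,x(v)-\pi_j(v)\big)+2b-\pi_j(v)\le\psi(2s)+2b-\pi_j(v).$$
Together with (2), this proves the payment bound.

Finally, for each finite $\sigma$,
$$\sigma\Pr[V_{ij}>\max\{\sigma/2,B_i\}]\le2r_{ij}.$$
Averaging over $\sigma$ proves the last assertion. ∎

The *favorite* $\phi_j$ of an extreme buyer is her most valuable good among those whose value exceeds the cap, with ties broken by index. Put
$$A=\sum_j\mathbb E\Big[\mathbf 1\{j\text{ extreme}\}\sum_{i\in X_j\setminus\{\phi_j\}}V_{ij}\Big].$$

**Corollary 4.3.** The mechanism's expected revenue is at most $W+2R+2A$.

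*Proof.* By individual rationality, moderate buyers pay at most $W$ in expectation. For each extreme type, apply Lemma 4.2 with $i=\phi_j$. By subadditivity, the first terms total at most $2A$. Since $g_{ij}\ge0$ and $\phi_j=i$ implies $V_{ij}>B_i$, the second terms total at most $2R$. ∎

**Lemma 4.4.** Suppose that the market is $C$-dependent, that $\sum_iq_{ij}(B_i/2)\le1/(4C)$ for all $j$, and that $Q_i(B_i/2)\le k_i/4$ for all $i$. Then all finite prices $p_i\ge B_i$ satisfy
$$\mathrm{Rev}(p)\ge\tfrac12\sum_ip_iQ_i(p_i).$$
In particular, $\sum_i\sup_{s\ge B_i}sQ_i(s)\le2\rho$.

*Proof.* Fix $i$ and $j$, and consider three events:

- $V_{ij}>p_i$;
- $V_{i'j}\le B_{i'}/2$ for every $i'\ne i$;
- fewer than $k_i$ other buyers value $i$ above $B_i/2$.

By $C$-dependence, the first two hold together with probability at least $\frac34q_{ij}(p_i)$. The third is independent of them, and has probability at least $3/4$ by Markov's inequality.

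When all three hold, Lemma 2.2(a) shows that $i$ is available to $j$ and that she buys no other good. She therefore buys $i$. Multiply by $p_i$ and sum over $i$ and $j$. ∎

#### Choosing the Caps

Call $\tau>0$ a *scale* if $Q_i(s)\le2\tau/s$ for all $i$ and all $s\ge2\tau$. By Lemma 2.2(c), $\rho$ is a scale. Given a scale, set
$$K=16Cm^5,\qquad B_i=B=K\tau\quad\text{for all }i. \tag{3}$$

**Lemma 4.5.** In a $C$-dependent market with the caps (3), the hypotheses of Lemma 4.4 hold and $2A\le3\tau$.

*Proof.* We have $\sum_iQ_i(B/2)\le4m/K\le1/(4C)$, which implies both hypotheses.

Let $Y_j$ be buyer $j$'s second largest item value, or zero if $m=1$. The caps are equal, so an extreme buyer's favorite has her largest item value. For any $\theta>0$, it follows that
$$A\le m\Big(\theta\sum_j\Pr[j\text{ extreme}]+\int_\theta^\infty\sum_j\Pr[Y_j>s]\,ds\Big).$$
The first sum is at most $\sum_iQ_i(B)\le2m/K$. For $s\ge2\tau$, a union bound over pairs of goods gives
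$$\sum_j\Pr[Y_j>s]\le\frac C2\sum_j\Big(\sum_iq_{ij}(s)\Big)^2\le\frac C2\Big(\sum_iQ_i(s)\Big)^2\le\frac{2Cm^2\tau^2}{s^2}.$$
Taking $\theta=2Cm^3\tau$ yields $A\le\tau/4+\tau$. ∎

#### Completing the Proof of Theorem 4.1

Use the caps (3) with $\tau=\rho$. For each population $P$ and each good $i$,
$$\sum_{j\in P}r_{ij}\le2\sup_{s\ge B}sQ_i(s).$$
If the values are identically distributed, this holds even without the factor two. If they are regular, Lemma 2.2(d) applies because $q_{ij}(B)\le2/K$, and it gives $r_{ij}\le2Bq_{ij}(B)$.

Summing over goods and populations, Lemma 4.4 gives $R\le4\ell\rho$. By Corollary 4.3 and Lemma 4.5,
$$\mathrm{OPT}\le W+(8\ell+3)\rho.$$
Corollary 3.5 with $H=MK$ finishes the proof. ∎

### 4.2 Computing Prices for All Arrival Orders

Even for known valuations, the algorithm of [2] takes exponential time when it must handle every arrival order. Our algorithm does not examine arrival orders at all, because Claim 2.3 covers them together.

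**Theorem 4.6 (Main Computational Result).** Consider a $C$-dependent market with XoS buyers and regular item values. Suppose that $C$ is given, and that we can sample valuations equipped with value, demand and XoS oracles. Using $\mathrm{poly}(N,m,C,\log(1/\delta))$ samples, oracle calls and arithmetic operations, we can compute prices $p$ such that, with probability at least $1-\delta$,
$$\mathrm{OPT}\le O(\log(4MC))\cdot\mathrm{Rev}(p).$$

The main step is to find a cut without solving the minimization that defines $\Gamma$. We do this here for expectations over a given finite list of XoS profiles. Appendix C supplies the sampling argument.

Given positive prices $p$ and a set $S$, give each good an account $c_i$ with capacity $k_ip_i$.

> **Function Cut$(p,S)$**
>
> 1. Start at time zero with $c=0$ and $Z=\emptyset$.
> 2. For each valuation $\tilde v_j$ in the list, find a demanded bundle $X_j\subseteq\mathcal I\setminus(S\cup Z)$ at prices $p$ and a supporting clause $a_j$. Put $d_i=\mathbb E\sum_{j:\,i\in X_j}(a_j(i)-p_i)$.
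> 3. Increase each $c_i$ at rate $d_i$ until an account fills or time reaches one. Add all goods with full accounts to $Z$.
> 4. If time is below one, go to Step 2. Otherwise return $\gamma=\sum_ic_i$ and $Z$.

Each $d_i$ is nonnegative, since a buyer with $a_j(i)<p_i$ would gain by dropping $i$. Every phase except possibly the last enlarges $Z$, so there are at most $m+1$ phases. We check the three conditions in (1).

First, accounts in $Z$ are full, so $p[Z]\le\gamma$.

Second, the total rate $\sum_id_i$ equals $U(p,S\cup Z)$ for the current set $Z$. This rate never increases and the total time is one. Hence the final set satisfies $U(p,S\cup Z)\le\gamma$.

Third, fix any set $Z'$. In each phase, the bundles $X_j\setminus Z'$ and their clauses show that $U(p,S\cup Z')\ge\sum_{i\notin Z'}d_i$. Averaging over time gives
$$U(p,S\cup Z')\ge\sum_{i\notin Z'}c_i\ge\gamma-p[Z'].$$
Thus $\gamma\le\Gamma(p,S)$, and the function returns a cut.

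### 4.3 Tightness

Standard examples, collected in Appendix D, show that every term in the XoS bound is needed.

**Proposition 4.7.** There are XoS markets with:

1. $C=\ell=1$ and $\mathrm{OPT}/\rho\ge\ln M$, either with one buyer and $M=m$ or with one good;
2. $M=C=1$ and $\mathrm{OPT}/\rho\ge N/4\ge\ell/4$, for every $N$;
3. one additive $C$-dependent buyer, $M\le2\log C$ and $\mathrm{OPT}/\rho\ge\lfloor\log C\rfloor/8$, for every $C\ge2$.

## 5 The Framework Applied to Symmetric Markets

The one-good example in Proposition 4.7 uses buyers whom the seller can tell apart. Call a market *symmetric* if the distribution of $V_{ij}$ does not depend on $j$. This includes i.i.d. buyers. Choosing a separate cap for each good now removes all dependence on supply.

**Theorem 5.1.** Consider a symmetric $C$-dependent market with any number of buyers and any supplies, and let $\mu=\log(4mC)$. Then $\mathrm{OPT}=O(\mu)\,\rho$ for XoS buyers, and $\mathrm{OPT}=O(\mu\log\mu)\,\rho$ for subadditive buyers.

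*Proof.* Write $q_i=Q_i/N$, and set
$$K=(16Cm^3)^2,\qquad B_i=K\rho/k_i.$$
Lemma 2.2(c) gives $Q_i(B_i/2)\le4k_i/K$. Since $k_i\le N$, we also have $q_i(B_i/2)\le4/K$. Lemma 4.4 therefore applies, and symmetry gives $R\le2\rho$. Similarly, $\eta:=\sum_iq_i(B_i)\le2m/K$. It remains to bound $A$.

Let $\theta_i=\inf\{s\ge0:Q_i(s)\le2mk_i\}$, so that $\theta_i\le B_i$. At most $k_i$ copies of good $i$ are allocated. Hence
$$A\le\sum_ik_i\theta_i+\sum_i\int_{\theta_i}^\infty E_i(s)\,ds,\qquad E_i(s)=\sum_j\Pr[V_{ij}>s,\ j\text{ extreme},\ \phi_j\ne i]. \tag{4}$$

*The first sum.* If $\theta_i>0$, then $\Pr[V_{ij}\ge\theta_i]\ge2mk_i/N$. Applying $C$-dependence with thresholds increasing to $\theta_i$ gives
$$\Pr[V_{ij}\ge\theta_i,\ j\text{ moderate}]\ge(1-C\eta)\frac{2mk_i}N-\frac{2k_i}{KN}\ge\frac{mk_i}N.$$
Assign each buyer independently to a uniformly random good. Give good $i$ to as many as possible, up to $k_i$, of the moderate buyers assigned to it who have $V_{ij}\ge\theta_i$. If $\theta_i>0$, Lemma 2.2(b) shows that at least $k_i/2$ copies are allocated in expectation. Thus $\sum_ik_i\theta_i\le2W$.

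*The integral below the cap.* For $\theta_i<s\le B_i$ we have $Q_i(s)\le2mk_i$. By Lemma 2.2(c),
$$Q_i(s)\le2m\min\{Q_i(s),k_i\}\le2m\min\{k_i,2\rho/s\}\le2m\sqrt{2k_i\rho/s}.$$
The event in $E_i(s)$ requires another good to exceed its cap, so $E_i(s)\le C\eta\,Q_i(s)$. Therefore
$$\int_{\theta_i}^{B_i}E_i(s)\,ds\le C\eta\cdot4m\rho\sqrt{2K}\le\frac{12Cm^2\rho}{\sqrt K}=\frac{3\rho}{4m}.$$

*The integral above the cap.* For $s>B_i$, the event in $E_i(s)$ requires a favorite $i'\ne i$ with $V_{i'j}>\max\{s,B_{i'}\}$. For each $i'$, this has probability at most $2\rho/(Ns)$. By $C$-dependence,
$$E_i(s)\le C\,Q_i(s)\frac{2m\rho}{Ns}\le\frac{4Cm\rho^2}{Ns^2}.$$
The integral from $B_i$ to infinity is at most $4Cm\rho k_i/(NK)\le\rho/(4m)$.

Substituting into (4) gives $A\le2W+\rho$. By Corollary 4.3, $\mathrm{OPT}\le5W+6\rho$. Since $\sum_ik_iB_i=mK\rho$, Corollary 3.5 completes the proof. ∎

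A market with one buyer is symmetric, so Proposition 4.7 shows that the XoS bound is tight here too.

## 6 Conclusion and Open Questions

For XoS buyers with regular, pairwise independent item values, the worst-case loss from price tags is $\Theta(\log M)$. A loss of this order already occurs with a single buyer whose valuation is known. Private information, competition for supply and adversarial arrivals together cost only a further constant factor in the worst case.

Two questions remain for subadditive buyers. We do not know whether our additional doubly logarithmic factor is tight, and any improvement to Lemma 3.4 would reduce it. We also lack an efficient way to find cuts without supporting clauses. For XoS buyers, it would be interesting to determine how few samples suffice.

## Appendix A: Proof of Lemma 2.2

(a) By subadditivity, dropping $i$ from a bundle loses at most $V_{ij}$ in value.

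(b) Throw each success into one of $k$ bins uniformly at random. At most $\min\{Y,k\}$ bins are occupied. Each bin is occupied with probability at least $1-e^{-\mathbb EY/k}\ge(1-1/e)\min\{\mathbb EY/k,1\}$.

(c) Offer only good $i$, at price $s$. By (b), $(1-1/e)\,s\min\{Q_i(s),k_i\}\le\rho$, which gives the first assertion. If $sk_i\ge2\rho$, then this minimum cannot equal $k_i$, because $1-1/e>1/2$. This gives the second.

(d) Let $h$ be the revenue curve, and put $a=q_{ij}(s)$ and $a_0=q_{ij}(b)$. We may assume $a>0$. For $a_0<a'<1$ we have $h(a')\le a'b$. Concavity and $h(1)\ge0$ give
$$h(a')\ge(1-a')h(a)\ge(1-a')sa.$$
Letting $a'\downarrow a_0$ yields $sa\le a_0b/(1-a_0)\le2a_0b$. ∎

## Appendix B: Proofs from Section 3

#### Proof of Lemma 3.4

We adapt the repeated squaring argument of [15] to multiple copies. For $x\in\mathbb R_{\ge0}^m$, let $f(x)$ be the supremum of $\sum_j\mathbb E\,\tilde v_j(X_j)$ over random bundles satisfying $\sum_j\Pr[i\in X_j]\le x_i$ for all $i$. The bundles may depend on the valuations.

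The function $f$ is concave and nondecreasing, and $f(x)\le\sum_iB_ix_i$. Write $F(\alpha)=f(\alpha k_1,\dots,\alpha k_m)$.

Using an optimal allocation with probability one half shows that $F(1/2)\ge W/2$. Also $F(2^{-2^D})\le\sum_ik_iB_i/\Lambda=W/4$. By telescoping, some $\alpha=2^{-2^t}$ with $0\le t<D$ satisfies
$$F(\alpha)-F(\alpha^2)\ge W/(4D).$$
Let $y\ge0$ be a supergradient of $f$ at the interior point $(\alpha^2k_i)_i$. Set $p_i=\alpha y_i+B_i/(2D\Lambda)$.

Fix $Z$, and take any bundles $X_j$ that are feasible for $F(\alpha)$. The bundles $X_j\cap Z$ use each $i\in Z$ at most $\alpha k_i$ times in expectation, and use no other good. Hence
$$\sum_j\mathbb E\,\tilde v_j(X_j\cap Z)\le F(\alpha^2)+\alpha\,y[Z]-\alpha^2y[\mathcal I].$$
Moreover,
$$\sum_j\mathbb E\,p(X_j)\le\alpha\,p[\mathcal I]\le\alpha^2y[\mathcal I]+W/(8D).$$
By subadditivity, choosing $X_j\setminus Z$ gives utility at least $\tilde v_j(X_j)-\tilde v_j(X_j\cap Z)-p(X_j)$. Summing, and taking the supremum over feasible bundles, gives
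$$U(p,Z)\ge F(\alpha)-F(\alpha^2)-\alpha\,y[Z]-\frac W{8D}\ge\frac W{8D}-p[Z].\qquad∎$$

#### Proof of Theorem 3.6

Monotone hazard rates imply that $W^*$ is finite, and we may assume that it is positive. Let $b=2W^*$. By Markov's inequality, $\Pr[\max_jV_{ij}\ge b]\le1/2$. Independence of the buyers then gives $\sum_j\Pr[V_{ij}\ge b]\le\ln2$.

For $s\ge b$, log-concavity gives $\Pr[V_{ij}\ge s]\le\Pr[V_{ij}\ge b]^{s/b}$. Hence $Q_i(s)\le2^{1-s/b}$.

Set every cap to $B=10mb$. A buyer's value for all goods is at most $m$ times her largest item value. Therefore
$$W^*-W\le m\sum_{i,j}\mathbb E\big[V_{ij}\mathbf 1\{V_{ij}>B\}\big]\le m^2(B+2b)\,2^{1-10m}\le W^*/2.$$
Thus $W\ge W^*/2$ and $\Lambda\le160mM$. Apply Theorem 3.1. ∎

## Appendix C: Proof of Theorem 4.6

**Finding a scale.** Let $V^*=\max_{i,j}V_{ij}$. An empirical quantile of $O(\log(2/\delta))$ samples gives, with probability at least $1-\delta/2$, a number $\tau$ with
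$$\Pr[V^*>\tau]\le1/2,\qquad\Pr[V^*\ge\tau]\ge1/4.$$
Then $q_{ij}(\tau)\le1/2$, and independence of the buyers gives $Q_i(\tau)\le\ln2$. By Lemma 2.2(d), $sQ_i(s)\le2\tau$ for all $s\ge\tau$. If $\tau=0$, all values vanish. Otherwise $\tau$ is a scale, and we use the caps (3).

Put $Y=B\sum_iQ_i(B)$. Regularity gives $R\le2Y$, so Corollary 4.3 and Lemma 4.5 imply
$$\mathrm{OPT}\le W+4Y+3\tau. \tag{5}$$
The uniform price $\tau/2$ makes a sale whenever $V^*\ge\tau$, so it earns at least $\tau/8$. The uniform price $B$ earns at least $Y/2$ by Lemma 4.4.

**Estimating the market.** Draw fresh profiles, and use hats for empirical quantities. We want $\hat W$, $\hat Y$ and all values $\hat U(p,S)$ to be within $\tau$ of their true values.

By Lemma 2.2(a), withheld goods and goods priced above $B$ may be given price $B$ without changing $U$ or $\hat U$. It thus suffices to consider $p\in[0,B]^m$ and $S=\emptyset$.

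For one profile, each quantity being averaged lies in $[0,NmB]$. Total utility is $Nm$-Lipschitz in $p$ for the maximum norm. Apply Hoeffding's inequality with error $\tau/2$, and take a union bound over a grid of spacing $\tau/(4Nm)$. All estimates hold with probability at least $1-\delta/2$ after
$$O\Big((NmK)^2\big(m\log(NmK)+\log(1/\delta)\big)\Big)$$
samples.

**Running the core algorithm.** On each sampled profile $(\tilde v_j)_j$, run the deterministic polynomial-time 2-approximation for XoS welfare from [14], which uses demand and XoS oracles. For this purpose, treat copies as separate items. The resulting valuations are still XoS, and a demand query is answered using the cheapest copy of each good.

Lemmas 3.2 and 3.3 and Function Cut do not use independence, so they apply to the empirical distribution. Run the core algorithm with $p_i^{(0)}=\hat w_i/2+\tau/M$ and $L=\lceil\log(MK)\rceil$. The two lemmas give
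$$3\gamma^*\ge\hat W/4-\tau.$$
Both $\hat\Gamma$ and $\hat U$ have error at most $\tau$. Applying Claim 2.3 to the true market, the returned prices earn at least $\gamma^*/(4L)-\tau$.

**Choosing the output.** We now have three price vectors, with computable revenue lower bounds
$$\tau/8,\qquad(\hat Y-\tau)/2,\qquad\gamma^*/(4L)-\tau.$$
Output the vector with the largest bound, and call this bound $z$. Then $\tau=O(z)$, $Y=O(z)$ and $W=O(Lz)$. By (5), $\mathrm{OPT}=O(Lz)$, and $L=O(\log(4MC))$. ∎

## Appendix D: Proof of Proposition 4.7

1. Following [4], take unit supplies and one known buyer with the submodular valuation $v(X)=\sum_{t=1}^{|X|}1/t$. If she buys $X$, each good in it costs at most $1/|X|$. Hence $\rho\le1$, while $\mathrm{OPT}\ge\ln m$.

   Alternatively, take $M$ copies of one good and buyers with known values $1,1/2,\dots,1/M$. Again $\rho\le1$, while $\mathrm{OPT}\ge\ln M$.

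2. This is a version of the example in [1]. There is one unit of one good. Buyer $j$ has value $2^j$ with probability $2^{-j}$, and zero otherwise. Every anonymous price earns at most two.

   Now approach the buyers in decreasing order of index, offering price $2^j$ to buyer $j$. Each is reached with probability at least $1/2$, so $\mathrm{OPT}\ge N/2$.

3. We follow the approach of [6, 17]. Let $n=\lfloor\log C\rfloor$, and let $m=2^d$ be the smallest power of two exceeding $n$. Identify the goods, each in unit supply, with $\mathbb F_2^d$. Choose distinct linear hyperplanes $A_1,\dots,A_n$. Each has size $m/2$, and any two share $m/4$ goods.

   For $1\le t\le n$, with probability $2^{-t}$ the buyer is additive with total value $2^t$ spread evenly over $A_t$. With the remaining probability her valuation is zero. Every event of positive probability has probability at least $2^{-n}\ge1/C$, so the market is $C$-dependent.

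   Let her choose at most one bundle $A_t$, at price $2^{t-1}$. Type $t$ obtains utility $2^{t-1}$ from $A_t$ and less from every other option. Hence $\mathrm{OPT}\ge n/2$. A good priced at $s>0$ sells with probability at most $4/(sm)$, so $\rho\le4$. ∎
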